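# Spurious Fixpoints in Nearest-Neighbors Medians Clustering: A Limit Law, and Shattering of a Normal Population in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ATTRACTORS algorithm repeatedly moves each of $n$ observations to the coordinate-wise median of its $m$ nearest neighbors, and groups the observations by the fixpoint reached. We study this iteration on samples, before any merging of clusters, with $m$ odd and $m/n\to\alpha\in(0,1)$. In fixed dimension $p$, consider a continuous positive density whose population fixpoints are nondegenerate. The number of sample fixpoints near each of them has a limit law with mean $1/|\det(I-J)|$, where $J$ is the Jacobian of the population map. For a single population fixpoint on the line the law is explicit. For a standard normal sample with $n$ proportional to $p\to\infty$, with probability tending to one every orbit stops, there are $2^{(c_\alpha+o(1))\sqrt p}$ fixpoints for an explicit $c_\alpha$, and the observations reach $n-o(n)$ different ones. Merging fixpoints with nearly equal neighborhoods removes the duplicates in both regimes.

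**Keywords:** cluster analysis; local median; nearest neighbors; spurious fixpoints; high dimension

## 1. INTRODUCTION

A number of clustering methods move the observations toward dense regions and count the places where they come to rest. Examples are mean shift [1,2], CLUES [3] and median shift [4]. Peña, Viladomat and Zamar [5] proposed ATTRACTORS, which uses the coordinate-wise median of a proportion $\alpha$ of nearest neighbors. They proved that, for a strictly unimodal univariate density with convex support, the population iteration has exactly one fixpoint for every $\alpha\in(0,1)$. They left the multivariate case open, and identified spurious fixpoints in samples as the main difficulty of the method.

Related theory addresses other questions. Razakarivony and Barrau [6] prove convergence of median shift with $\ell^1$ windows of fixed radius. Duong et al. [7] study the derivative estimators behind nearest-neighbor mean shift. The consistency theorems for hill climbing [8,9] show that orbits end near the correct mode, but do not count the distinct endpoints. To our knowledge, neither the law of the number of sample fixpoints of ATTRACTORS nor its dependence on the dimension was known.

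In this paper we show that spurious fixpoints are not a small-sample effect. In fixed dimension their number converges in distribution, and its mean is a determinant computed from the population map. In high dimension the effect is extreme. A standard normal population has a single population fixpoint, yet when $n$ is proportional to $p$, almost every observation becomes a cluster by itself. In the same setting we prove that the multivariate iteration stops from every starting point, and we find the exponential order of the number of fixpoints, with its constant.

The cause is that a neighbor pulls the median toward itself, and so tends to remain a neighbor. The analogous effect for $k$-means is known [10]. The closest result we know is that of Lederman et al. [11], who show that essentially every partition is a fixpoint of Lloyd's algorithm when dimension and noise are large. Here the effect is confined to about $\sqrt p$ observations, and the proof must control their interactions along the whole orbit. We borrow the size-biasing identity for clumps [12], the peeling argument of Kim and Pollard [13], Bahadur's linearization of the median [14], and the leave-one-out method as used in ref. 15.

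Section 2 gives the definitions and Section 3 the results. Section 4 discusses the choice of $\alpha$, and Section 5 gives a merging rule. Examples and conclusions are in Sections 6 and 7. The proofs are in the Appendix.

## 2. LOCAL MEDIANS AND THEIR FIXPOINTS

Let $X_1,\dots,X_n$ be independent with a continuous positive density $f$ on $\mathbb R^p$. Throughout, $m$ is odd and $m/n\to\alpha\in(0,1)$. Distances are Euclidean, and the sign of a vector is taken coordinate-wise, with $\operatorname{sign}0=0$. For a set $A$ of indices, $\operatorname{med}A$ is the coordinate-wise median of $\{X_i:i\in A\}$, using midpoints if $|A|$ is even.

DEFINITION 1: Let $S(x)$ index the $m$ observations nearest to $x$, and put $\hat g(x)=\operatorname{med}S(x)$. A *sample fixpoint* is a solution of $\hat g(x)=x$.

Almost surely there are no ties in distance at points whose coordinates come from the sample. Other ties may be broken arbitrarily. Steps 1–3 of ATTRACTORS iterate $\hat g$ from each observation. We write $G_n$ for the number of different fixpoints reached.

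DEFINITION 2: Let $g_\alpha(x)$ be the coordinate-wise median of $f$ restricted to the ball of probability $\alpha$ centered at $x$. A fixpoint $x^*$ of $g_\alpha$ is *nondegenerate* if $J=g_\alpha'(x^*)$ satisfies $\det(I-J)\ne0$.

The next construction describes the sample as seen from a sample fixpoint, magnified $n$ times. Let $r$ be the radius of the ball at $x^*$. Let $\lambda_j$ be the integral of $f$ over its section by the hyperplane $\{z_j=x^*_j\}$, so that $\lambda_1=f(x^*)$ if $p=1$.

DEFINITION 3: Take the following independent objects.

- A Poisson process of points $(\omega,t)\in\mathbb S^{p-1}\times\mathbb R$ with intensity $r^{p-1}f(x^*+r\omega)\,d\omega\,dt$. Add a point $(\omega_0,0)$, where $\omega_0$ has density proportional to $f(x^*+r\omega)$.
- For each $j$, a Poisson process on $\mathbb R$ of rate $\lambda_j$ with a point added at zero, listed as $\dots<v_j(-1)<v_j(0)=0<v_j(1)<\cdots$.

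For $k\in\mathbb Z^p$, put $v=(v_1(k_1),\dots,v_p(k_p))$ and sort the points $(\omega,t)$ by $t-\langle\omega,v\rangle$. There is a unique cut of this list for which the points below the cut with $t\ge0$ (*entering*) are as many as the points above it with $t<0$ (*leaving*). Let $N^\circ$ be the number of $k$ such that
$$\sum_{\text{entering}}\operatorname{sign}\omega-\sum_{\text{leaving}}\operatorname{sign}\omega=2k.\tag{1}$$

## 3. THEORETICAL RESULTS

We begin with fixed dimension. Since $g_\alpha$ is continuous and bounded, it has a fixpoint, and it has finitely many if all are nondegenerate. Assign each sample fixpoint to the nearest of them, and let $N_n(x^*)$ be the number assigned to $x^*$.

THEOREM 1: Let $p$ be fixed, let $f$ be continuous and positive, and let all fixpoints of $g_\alpha$ be nondegenerate. For one of them, $x^*$, put $M=1/|\det(I-J)|$.

(a) $E\,N_n(x^*)\to M$.

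(b) $N^\circ$ is almost surely finite, and $N_n(x^*)$ converges in distribution to a variable $N$ with
$$P(N=k)=\frac Mk\,P(N^\circ=k),\qquad k\ge1.$$
Moreover $P(N\ge2)>0$.

(c) The fixpoints assigned to $x^*$ lie within $o_P(1)$ of $x^*$ and within $O_P(1/n)$ of one another. Their neighborhoods differ in $O_P(1)$ observations.

On the line every sample fixpoint is an observation, so all of them are reached. The next theorem gives the law of the output. Its uniqueness assumption holds for strictly unimodal $f$, by Theorem 3 of ref. 5.

THEOREM 2: Under the assumptions of Theorem 1, let $p=1$ and let $x^*$ be the only fixpoint of $g_\alpha$. Put
$$a=\frac{f(x^*)}{2f(x^*-r)},\quad b=\frac{f(x^*)}{2f(x^*+r)},\quad h(z)=\frac1{(1+a-az)(1+b-bz)}.$$
Then $J=1/(a+b)<1$. Let $q$ be the root of $h(q)=q$ in $(0,1)$, and let $\beta=h'(q)$. Then
$$\lim_{n\to\infty}P(G_n\ge k)=\frac{J(1-\beta)}{1-J}\,\beta^{k-2},\qquad k\ge2.$$
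When $G_n\ge2$, two of the clusters contain proportions $P(X_1<x^*)+o_P(1)$ and $P(X_1>x^*)+o_P(1)$ of the sample.

Our main result lets the sample size grow in proportion to the dimension, as it does in the simulations of ref. 5. Let $\varphi$ be the standard normal density and $z_\alpha$ its $\alpha$-quantile, and put
$$c_\alpha=\sqrt2\,\varphi(z_\alpha)/\alpha.$$

THEOREM 3: Let the observations be $N(0,I_p)$, and let $p\to\infty$ with $n/p$ converging to a positive finite limit.

(a) With probability tending to one, the iteration of $\hat g$ reaches a fixpoint from every starting point in $\mathbb R^p$.

(b) The number of sample fixpoints is $2^{(c_\alpha+o_P(1))\sqrt p}$.

(c) $G_n/n\to1$ in probability.

(d) The neighborhoods of the sample fixpoints differ from one another in $O_P(\sqrt p)$ observations, uniformly over all pairs.

The constant has a direct meaning. Including $X_i$ in a neighborhood lowers half its squared distance to the median by about $p/m$. About $c_\alpha\sqrt p$ observations are close enough to the boundary for this to decide their membership. Almost independently, each of them can be kept in or left out. Part (c) holds because these choices retain a record of the starting point.

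## 4. THE CHOICE OF α

No fixed $\alpha\in(0,1)$ removes the spurious fixpoints in these settings. In Theorem 3 a larger $\alpha$ lowers $c_\alpha$, but the number of clusters remains $n-o(n)$.

The size of a cluster does not reveal whether its fixpoint is spurious. Step 4 of ATTRACTORS discards fixpoints that attract fewer than about $\alpha n/3$ observations. In Theorem 2 both large pieces pass this test, since each has limiting proportion at least $\alpha/2$. In Theorem 3 no cluster produced by Steps 1–3 passes it.

## 5. A MERGING STEP

Theorems 1(c) and 3(d) suggest comparing neighborhoods instead:

1. Iterate $\hat g$ from each observation until a fixpoint is reached.
2. Link fixpoints $x$ and $y$ if $|S(x)\triangle S(y)|\le n^{2/3}$, and merge the clusters of linked fixpoints.

COROLLARY 1: Each of the following holds with probability tending to one.

(a) Under the assumptions of Theorem 1, two sample fixpoints are linked exactly when they are assigned to the same population fixpoint.

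(b) Let $n$ and $p$ be as in Theorem 3, and sample from a finite mixture $\sum_k\pi_kN(\mu_k,I_p)$. Suppose that the weights are fixed, that $\min_k\pi_k>\alpha$, and that $|\mu_k-\mu_l|^2\ge\sqrt p\log p$ for $k\ne l$. Then step 1 stops with $n-o(n)$ clusters, and step 2 returns exactly the partition into populations.

## 6. EXAMPLES

Let $f$ be the $N(0,I_p)$ density. Reflection in the hyperplanes $\{z_j=x_j\}$ shows that zero is the only population fixpoint. Write $F_k$ for the $\chi^2_k$ distribution function, with $F_0=1$, and let $F_p(r^2)=\alpha$. Then $\lambda_j=\varphi(0)F_{p-1}(r^2)$. The derivative in Eq. (A.1) below is
$$-\Big(\int_{|z|<r}|z_1|f(z)\,dz\Big)I=-2\varphi(0)F_{p+1}(r^2)\,I.$$
Hence
$$M=\left(\frac{F_{p-1}(r^2)}{F_{p+1}(r^2)}\right)^p.$$

For $p=1$ and the recommended value $\alpha=0.05$, the mean number of clusters tends to about 509. The probability that the population is cut in half tends to about $0.998$. For $\alpha=0.5$ these values are about $4.9$ and $0.81$.

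Since $F_{p-1}-F_{p+1}=2F'_{p+1}$, we have $\log M\sim c_\alpha\sqrt p$ as $p\to\infty$. Thus the mean number of fixpoints is exponential in $\sqrt p$ even when $n$ tends to infinity first.

## 7. CONCLUSIONS

In the settings studied here:

1. Uniqueness of the population fixpoint does not pass to samples, however large.
2. In high dimension the iteration stops, but the number of its limits is asymptotically the sample size.
3. Duplicate fixpoints can be recognized from their neighborhoods.

Theorem 3 is proved only for spherical normal data with $n$ proportional to $p$. In fixed dimension $p\ge2$, Theorem 1 counts the fixpoints that exist, and does not assert that every orbit stops. We have not analyzed the Mahalanobis merging steps of ref. 5.

## APPENDIX

### PROOF OF THEOREM 1

*Localization.* With $B(x,\rho)$ the open ball, define
$$\Psi(x,\rho)=\int_{B(x,\rho)}\big(1,\operatorname{sign}(z-x)\big)f(z)\,dz,$$
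and let $\Psi_n$ be its empirical version. A point $x$ is a sample fixpoint exactly when $\Psi_n(x,\rho)=(m/n,0)$ for some $\rho$. We may take $\rho$ to be the distance to the $(m+1)$th neighbor, which is 1-Lipschitz in $x$.

The map $\Psi$ is $C^1$, because its derivatives are surface integrals of $f$. Let $\psi_u(x)$ be its last $p$ coordinates at the ball of probability $u$. Near $x^*$ we have $\psi_{\alpha,j}(x)=(2\lambda_j+o(1))(g_{\alpha,j}(x)-x_j)$, so
$$\psi_\alpha'(x^*)=-2\operatorname{diag}(\lambda_j)(I-J).\tag{A.1}$$
Thus $\Psi'(x^*,r)$ is invertible. Let $x_n^*$ be the zero of $\psi_{m/n}$ near $x^*$.

By the Vapnik–Chervonenkis inequality, $\sup|\Psi_n-\Psi|\le n^{-2/5}$ except with superpolynomially small probability. There are at most $n^p$ sample fixpoints, so this exception is negligible in expectations too. The set where $\Psi$ is close to $(\alpha,0)$ is compact. We may therefore restrict attention to fixpoints within $Cn^{-2/5}$ of $x_n^*$, for a large constant $C$, whose balls have probability within $n^{-2/5}$ of $m/n$.

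*The mean.* The $j$th coordinate of a sample fixpoint $x$ is the $j$th coordinate of one of its neighbors, which we call the $j$th pivot. Suppose first that the pivots are distinct. Their indices can be chosen in $(1+o(1))n^p$ ways. Parametrize their positions by $x$ and by points $\xi_j\in\{z_j=x_j\}$.

Let $R$ be the distance from $x$ to the $(m-p+1)$th nearest of the other observations. The probability $U$ of $B(x,R)$ has a beta law that does not depend on $x$. Given $U=u$, there are $m-p$ independent observations from $f$ restricted to the ball, one on its boundary, and independent observations outside. Call this the *free law*.

Let $V$ be the sum of $\operatorname{sign}(X_i-x)$ over the $m-p$ inner observations. Then $x$ is a fixpoint with the given pivots exactly when the pivots lie in the ball and $V=s$, where $s=-\sum_j\operatorname{sign}(\xi_j-x)$.

Each of the $2^p$ sign vectors has probability bounded away from zero, and $s$ has the correct parity. The lattice local limit theorem [16, Section 22] gives, uniformly,
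$$P(V=s)=2^pm^{-p/2}\Big\{\gamma\Big(\frac{s-EV}{\sqrt m}\Big)+o(1)\Big\},\tag{A.2}$$
where $\gamma$ is a fixed nondegenerate centered normal density. We also have $P(V=s)\le Cm^{-p/2}e^{-c|s-EV|^2/m}$. To see this, split the sum into halves, apply Hoeffding's inequality to the half that deviates more, and bound the largest atom of the other half.

Here $EV=(m-p)\psi_u(x)/u$. Substitute $\zeta=\sqrt m\,\psi_u(x)/u$ for $x$. By dominated convergence and (A.1), the expected count is asymptotic to
$$n^p\prod_j\lambda_j\cdot2^pm^{-p/2}\cdot\frac{\alpha^pm^{-p/2}}{|\det\psi'_\alpha(x^*)|}\longrightarrow M.$$
With only $k<p$ distinct pivots, the same computation gives $O(n^{k-p})$. This proves (a).

*The sample seen from a fixpoint.* Weight the law of the sample by $N_n(x^*)$, and choose one of these fixpoints, $x$, uniformly. Call the resulting law $P_n^\circ$. The computation above shows that, under $P_n^\circ$, the pivots are distinct with probability tending to one and $\zeta$ is tight. Given $x$, $u$ and the pivots, the other observations have the free law conditioned on $V=s$.

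Every other fixpoint $y$ assigned to $x^*$ solves
$$D(y,\rho):=n\{\Psi_n(y,\rho)-\Psi_n(x,R)\}=0,\qquad|\rho-R|\le|y-x|\le n^{-1/3}.$$
This equation involves only the zone within $2n^{-1/3}$ of the sphere or of its coordinate sections.

The conditioning has asymptotically no effect on this zone. Indeed, revealing the observations in the zone changes the mean of $V$ by $o_P(\sqrt m)$, and leaves $m-o_P(m)$ independent signs with the same limiting law. For bounded $\zeta$, (A.2) then gives $P(V=s\mid\text{zone})/P(V=s)\to1$ in probability. By Scheffé's lemma we may use the free law in the zone.

Under the free law, $|ED(y,\rho)|\ge cn|y-x|-C$, because $\Psi'(x^*,r)$ is invertible. For $|y-x|\le2^{k+1}/n$, the summands form a VC-type class with a bounded envelope supported on a set of probability $O(2^k/n)$. For such a class, the expected supremum of the centered sum is at most $C\sqrt n$ times the $L^2$ norm of the envelope [17, Theorem 2.14.1]. Hence $E\sup|D-ED|=O(2^{k/2})$. A solution with $2^k\le n|y-x|\le2^{k+1}$ therefore has probability $O(2^{-k/2})$. Summing over $k$ shows that $\max_yn|y-x|$ is tight under $P_n^\circ$.

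For observations near the sphere, put $\omega_i=(X_i-x)/|X_i-x|$ and $t_i=n(|X_i-x|-R)$. These pairs, and the numbers $n(X_{ij}-x_j)$ for the neighbors, converge jointly to the processes of Definition 3. The limits are independent because the corresponding regions have intersections of probability $o(1/n)$.

For bounded $v$ and $y=x+v/n$, we have $n(|X_i-y|-R)=t_i-\langle\omega_i,v\rangle+o(1)$. Moving the $j$th coordinate by $k_j$ ranks changes the sign sum of the old neighbors by $-2k_j$. So the fixpoint equation becomes (1). The limit has no ties almost surely. Together with tightness, this shows that the fixpoints and their exchanges of neighbors converge in law to those of Definition 3, and that $N^\circ<\infty$.

*Conclusion.* We have $kP(N_n(x^*)=k)=E N_n(x^*)\,P_n^\circ(N_n(x^*)=k)$, which gives the limit law. Any event contained in $\{N_n(x^*)\ge1\}$ has probability at most $EN_n(x^*)$ times its $P_n^\circ$-probability, which gives (c).

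Finally, with positive probability all of the following hold:

- $\omega_0$ is in the positive orthant;
- exactly one other point has $|t|\le10\sqrt p$, and it has $t\in(-1,0)$ and $\omega$ in the negative orthant;
- every $v_j(1)$ lies in $[1,2]$.

Then both $k=0$ and $k=(1,\dots,1)$ solve (1). Hence $P(N\ge2)>0$. ■

### PROOF OF THEOREM 2

Differentiating the equations that define $g_\alpha$ gives $J=1/(a+b)$. The function $g_\alpha(x)-x$ changes sign from positive to negative at $x^*$, so $J<1$.

In Definition 3, choose units in which $\lambda_1=1$. As $v>0$ increases, points enter on the right and leave on the left. The $k$th exchange occurs at $c_k$, half the difference between the $t$-values of the two points exchanged. The increments $c_{k+1}-c_k$ are independent copies of $U=aE+bE'$, where $E,E'$ are independent standard exponentials. Thus $Ee^{-(1-z)U}=h(z)$. Because of the point at $t=0$, the term $bE'$ is present in $c_1$ only with probability $b/(a+b)$. It follows that
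$$Ee^{-(1-z)c_1}=\frac{1-h(z)}{(a+b)(1-z)}.$$

Let $\eta(v)$ count the points $v_1(k)$ in $(0,v]$, and put $Y(v)=c_{1+\eta(v)}-v$. This process decreases at unit speed, has jumps distributed as $U$ at unit rate, and tends to $+\infty$. An integer $k\ge1$ solves (1) exactly when $c_k<v_1(k)<c_{k+1}$, that is, when $Y$ jumps across zero. So the number $N^+$ of positive solutions equals the number of visits of $Y$ to zero.

The process $e^{-(1-q)Y}$ is a martingale. Optional stopping gives $P(N^+\ge1)=Ee^{-(1-q)c_1}=J$. Starting from zero, a visit after exactly $k$ jumps has probability $[z^k]h(z)^k$. Lagrange's formula gives
$$\sum_{k\ge0}[z^k]h(z)^k=\frac1{1-h'(q)}.$$
The return probability is therefore $\beta$, and $P(N^+=k-1)=J\beta^{k-2}(1-\beta)$ for $k\ge2$.

If $G_n\ge k$, exactly one fixpoint has $k-1$ fixpoints to its right, and otherwise none does. The convergence under $P_n^\circ$ thus gives $P(G_n\ge k)\to P(N^+=k-1)/(1-J)$.

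Lastly, $\hat g$ is nondecreasing. All observations to the left of the smallest fixpoint converge to it, and likewise on the right. Both extreme fixpoints converge to $x^*$. ■

### PROOF OF THEOREM 3

We write *w.o.p.* for "with probability $1-O(p^{-c})$ for every $c$". The letter $L$ denotes a power of $\log p$ that may change from line to line. Put $\varphi_0=\varphi(0)$, $s_{ij}=\operatorname{sign}X_{ij}$ and $Q_i=|X_i|^2/2$. Let $t$ be the $(m/n)$-quantile of the law of $Q_1$, and let $\nu/n$ be its density at $t$. Set
$$\kappa=p/m,\quad\delta=10^{-3},\quad W=p^\delta,\quad K=p^{1/2+2\delta},\quad\varepsilon=p^{-1/20}.$$
Then $\kappa\asymp1$, $\nu\asymp\sqrt p$ and $\kappa\nu\sim c_\alpha\sqrt p$.

We follow the neighborhoods under the map $T(A)=S(\operatorname{med}A)$. This map selects the $m$ smallest *scores* $Q_i-\langle X_i,\operatorname{med}A\rangle$. Its fixed sets correspond one-to-one to the sample fixpoints. Define
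$$A^\circ=\{i:Q_i<t-W\},\quad x^\circ=\operatorname{med}A^\circ,\quad\mathcal A=\{A:|A\triangle A^\circ|\le K\}.$$

Standard concentration bounds [18, Chapters 2–4] give the following w.o.p.

- $\max|X_{ij}|\le\log p$, and every row has $|X_i|^2=p+O(L\sqrt p)$ and $\sum_j|X_{ij}|=2\varphi_0p+O(L\sqrt p)$.
- $|A^\circ|=m-(1+o(1))\nu W$, and every interval of length $s\ge1$ contains $O(s\sqrt p)$ of the $Q_i$.
- The matrices $(X_{ij})$ and $(s_{ij})$ have operator norm $O(\sqrt p)$. So do the centered versions of $(1\{|X_{ij}|\le u\})$, for dyadic $u\in[p^{-1/2},1]$.

For bounded $x$, splitting off the coordinate of $X_1$ along $x$ leaves an independent $\chi^2_{p-1}$ variable. Consequently, uniformly in $s$,
$$P(|Q_1-s|\le|\langle X_1,x\rangle|)=O(p^{-1/2}),\tag{A.3}$$
and $Q_1-\langle X_1,x\rangle$ has density $(1+o(1))\nu/n$ on $[t-W,t+W]$.

LEMMA 1: The following hold w.o.p.

(a) $|\operatorname{med}A|\le C_0$ whenever $|A|\ge m/2$, where $C_0$ is a constant.

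(b) For $B=A^\circ$ and for each $B=S(X_a)$, every $j$, and every interval $U\subset[-p^{-1/4},p^{-1/4}]$,
$$\big|\#\{i\in B:X_{ij}\in U\}-m\varphi_0|U|\big|\le L(1+\sqrt{p|U|}),\qquad\Big|\sum_{i\in B}s_{ij}\Big|\le L\sqrt p.$$

(c) $\max_i|\langle X_i,x^\circ\rangle|\le L$.

*Proof:* (a) For fixed $A$, the coordinates of $\operatorname{med}A$ are independent, with tails at most $2e^{-cpu^2}$. Hence $Ee^{c'p|\operatorname{med}A|^2}\le C^p$. Take a union bound over the $2^n$ sets.

(b) Condition on $|A^\circ|$, or on $X_a$ and the distance to its first non-neighbor. Apart from $X_a$, the members of $B$ are independent normal vectors restricted to a ball of probability $\alpha+o(1)$. The center of the ball has coordinates at most $\log p$ in absolute value. A noncentral $\chi^2_{p-1}$ density is $O(p^{-1/2})$, so each marginal density is $\varphi(y)\{1+O(L(1+y^2)/\sqrt p)\}$. The expected counts and sign sums thus satisfy the stated bounds. Apply Bernstein's inequality on a grid of mesh $1/p$.

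(c) By (b), deleting $i$ from $A^\circ$ moves each coordinate of the median by at most $L/p$. The resulting median is independent of $X_i$, and it is bounded by (a). ■

We next linearize the median. Let $|H|\le p^{0.7}$, and let $A$ and $A'$ agree with $A^\circ$ outside $H$. Put
$$\Delta=\operatorname{med}A-\operatorname{med}A',\quad Z_j=\sum_i(1_A-1_{A'})(i)\,s_{ij},\quad b_j(u)=\#\{i\in H:|X_{ij}|\le u\}.$$
By Lemma 1(b), the middle order statistics of both sets are at most $C(|H|+L\sqrt p)/p$ in absolute value.

Let $u$ bound the absolute values of the two $j$th medians. The signs around each median sum to zero. Subtract these two equations. The rows outside $H$ contribute $-2m\varphi_0\Delta_j+O\big(L(1+\sqrt{p|\Delta_j|})+b_j(u)\big)$, and the rows in $H$ contribute $Z_j+O(b_j(u))$. Hence
$$p|\Delta_j|\le L(1+|Z_j|+b_j(u)),\qquad|2m\varphi_0\Delta_j-Z_j|\le L(1+\sqrt{|Z_j|}+b_j(u)).\tag{A.4}$$
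All these bounds remain valid if the signs in the rows $H$ are changed arbitrarily. The argument uses only the other rows and the absolute values in $H$.

LEMMA 2: W.o.p., $T(\mathcal A)\subset\mathcal A$, and every orbit enters $\mathcal A$.

*Proof:* Suppose that all but $k$ scores are within $s\ge1$ of the $Q_i$. Compare the selected set with the $m$ smallest $Q_i$, pairing the indices gained with those lost. In a pair with no exception, the gained index has $Q_i$ within $2s$ of the $m$th smallest value. So the selected set differs from $A^\circ$ in at most
$$2k+C(s+W)\sqrt p\tag{A.5}$$
indices. For any $A$ of size $m$, Lemma 1(a) and the operator norm bound allow $s=p^{1/6}$ and $k=O(p^{2/3})$.

Now let $H=A\triangle A^\circ$ satisfy $|H|\le k$, where $K\le k\le p^{0.7}$. Apply (A.4) with $A'=A^\circ$ and a dyadic $u\le2|\Delta_j|+L/\sqrt p$. We have $b_j(u)\le ku+|\tilde b_j(u)|$, where $\tilde b(u)$ is the vector of centered counts. Both $Z$ and each of the $O(\log p)$ vectors $\tilde b(u)$ have norm $O(\sqrt{pk})$. The term $Lk|\Delta_j|$ can be absorbed on the left, and we obtain $|\Delta|\le L\sqrt{k/p}$.

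Thus at most $Lk/W^2$ indices have $|\langle X_i,\Delta\rangle|>W$. By Lemma 1(c) and (A.5), $|T(A)\triangle A^\circ|\le\max(k/W,K)$. Iterating proves both claims. ■

Define $d_i=Q_i-\langle X_i,x^\circ\rangle+\kappa1_{A^\circ}(i)$, and define $e_i(A)$ by
$$Q_i-\langle X_i,\operatorname{med}A\rangle=d_i-\kappa1_A(i)+e_i(A).\tag{A.6}$$
Then $e_i(A^\circ)=0$. The next lemma is the main estimate. It says that, apart from small errors, a score depends on $A$ only through the membership of its own index.

LEMMA 3: W.o.p., for all $A,A'\in\mathcal A$ and all index sets $I$ with $|I|\le K$,
$$\sum_{i\in I}|e_i(A)-e_i(A')|\le p^{-1/10}|I|+p^{-1/4+7\delta}\sqrt{|I|\,|A\triangle A'|}.$$

*Proof:* Choose $u=CK/p$ large enough to bound the middle order statistics whenever $|H|\le5K$. Call an entry *large* if $|X_{ij}|>u$. Write $b_j=b_j(u)$ and $\ell=p^{5\delta}$, and call column $j$ *bad* if $b_j>\ell$.

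For fixed $H$, the $b_j$ are independent binomial variables with mean $O(p^{4\delta})$. Hence $E\exp(b_j1\{b_j>\ell\})\le1+e^{-\ell}Ee^{2b_j}\le1+e^{-\ell/2}$. A union bound shows that w.o.p., for every $|H|\le5K$,
$$\sum_{j\text{ bad}}b_j\le LK.\tag{A.7}$$

Condition on all the $|X_{ij}|$. This determines $A^\circ$ and leaves the signs independent. Fix $A\ne A'$, $I$, and signs $\sigma_i$ for $i\in I$. Choose $H$ with $|H|\le5K$ that contains $I$, $A\triangle A^\circ$, $A'\triangle A^\circ$, and at least $\sqrt p$ members of each of $A$ and $A'$. Condition also on the signs outside $H$. We need only consider conditionings compatible with the preceding w.o.p. events. For these, (A.4) holds for every choice of the remaining signs.

We claim that, for $i\in I$, the conditional mean satisfies
$$E\langle X_i,\operatorname{med}A\rangle=\kappa1_A(i)+O(p^{-1/9}),\tag{A.8}$$
and likewise for $A'$. If $i\notin A$, the mean is zero.

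Let $i\in A$. Suppose that $X_{ij}$ is large and column $j$ is not bad. The rows $A\cap H$ have $k\ge\sqrt p/2$ large entries in this column. The median $\mu_j=(\operatorname{med}A)_j$ depends on them only through the sum $Z$ of their signs. Therefore $E s_{ij}\mu_j=E(Z\mu_j)/k$. Apply (A.4) to $A$ and the nonrandom set $A^\circ\setminus H$, whose median is also nonrandom. This gives
$$Es_{ij}\mu_j=\frac{1+O(Lk^{-1/4}+L\ell k^{-1/2})}{2m\varphi_0}.$$
For any other entry, comparing $A$ with $A\setminus\{i\}$ gives $|Es_{ij}\mu_j|\le L(1+b_j)/p$. After multiplication by $|X_{ij}|$, bad columns contribute $O(LK/p)$ and the remaining small entries contribute $O(Lu\ell)$. Since $\sum_j|X_{ij}|=2\varphi_0p+O(L\sqrt p)$, claim (A.8) follows.

It remains to control the fluctuation of $\sum_jY_j\Delta_j$, where $Y_j=\sum_{i\in I}\sigma_iX_{ij}$. Truncate $\Delta_j$ at $\pm L(1+|Z_j|+\ell)/p$. By (A.4) and (A.7), this changes the sum and its mean by at most $L|I|K/p$.

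The truncated terms are independent across columns. Each is a product of two sub-Gaussian variables, so its subexponential norm is at most
$$B=L\ell\sqrt{|I|\,|A\triangle A'|}/p.$$
Bernstein's inequality bounds the probability of a deviation $y$ by $2\exp\{-c\min(y^2/(pB^2),y/B)\}$. For $y=CB\sqrt{pK}\log p$, this is at most $2e^{-K\log^2p}$. There are $e^{O(K\log p)}$ choices of $(A,A',I,\sigma)$, and a union bound finishes the proof. ■

We use two consequences of Lemma 3, valid for $A,A'\in\mathcal A$.

(i) At most $p^{1/8}$ indices have $|e_i(A)|>\varepsilon$. Indeed, with $A'=A^\circ$, any set $I$ of at most $K$ such indices has $|I|\le4p^{-1/2+14\delta}K/\varepsilon^2=4p^{0.116}$.

(ii) The maximum of $|e_i(A)-e_i(A')|$ over $i$ is at most $\varepsilon$ if $|A\triangle A'|\le p^{1/3}$. It is less than $\kappa/4$ if $|A\triangle A'|\le40\varepsilon\nu$. Both follow by taking $|I|=1$.

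Let $\tau(A)$ denote the $m$th smallest score.

LEMMA 4: W.o.p., every interval $U\subset[t-W/2,t+W/2]$ of length at least $\varepsilon$ contains $(1+o(1))\nu|U|$ of the $d_i$. Moreover $\#\{i:d_i\le t\}=m+O_P(\sqrt p)$, and $\max_{A\in\mathcal A}|\tau(A)-t|=O_P(1)$.

*Proof:* Members of $A^\circ$ have $d_i\le t-W+L$. Given these observations, the others are independent normal vectors conditioned on $Q_i\ge t-W$. For an unconditioned normal vector, the event $\{Q<t-W,\ Q-\langle X,x^\circ\rangle\ge t-W/2\}$ has superpolynomially small probability. The first two claims therefore follow from (A.3), the density estimate after it, and binomial concentration. By (i), all but $p^{1/8}$ scores are within $\kappa+\varepsilon$ of the $d_i$. This gives the last claim. ■

From now on we work on the event that the above bounds hold and that $|\tau(A)-t|\le W/4$ for all $A\in\mathcal A$. Its probability tends to one.

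Call a set $A\in\mathcal A$ of size $m$ *settled* if there is a $\tau$ with $|\tau-t|\le W/4$ such that, with at most $p^{1/8}$ exceptions,
$$d_i\le\tau+\kappa+\varepsilon\ \text{ for }i\in A,\qquad d_i\ge\tau-\varepsilon\ \text{ for }i\notin A.$$
By (A.6) and (i), $T(A)$ is settled for every $A\in\mathcal A$, with $\tau=\tau(A)$.

LEMMA 5: The orbit $A_0,A_1,\dots$ of a settled set reaches a fixed set that differs from $A_0$ in at most $40\varepsilon\nu$ indices.

*Proof:* At each step, pair the entering indices with the leaving ones. If $i$ enters and $k$ leaves in the step from $A_r$, then
$$d_i+e_i(A_r)<d_k-\kappa+e_k(A_r).\tag{A.9}$$
In the first step, all but $2p^{1/8}$ pairs therefore have $d_i\in[\tau-\varepsilon,\tau+3\varepsilon]$. So this step has at most $5\varepsilon\nu$ pairs.

Put $d_i'=d_i+e_i(A_0)$ and $\tau'=\tau(A_0)$. The set $A_1$ satisfies, with no exceptions,
$$d_i'\le\tau'+\kappa\ \text{ for members},\qquad d_i'>\tau'\ \text{ for nonmembers}.\tag{A.10}$$
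Suppose that $s\ge1$ and that at most $20\varepsilon\nu$ pairs occur on the way to $A_s$. We show that the same holds for $A_{s+1}$.

By (ii) and (A.9), every pair in the steps from $A_1,\dots,A_s$ has $d_k'-d_i'>\kappa/2$. If (A.10) holds before such a step, then $d_i'<\tau'+\kappa/2<d_k'$, and (A.10) holds after it. Thus entering and leaving indices lie on opposite sides of $\tau'+\kappa/2$. No index moves twice in these steps.

Divide $A_0,\dots,A_s$ into blocks, starting a new block when the current set differs from the first set of the block in more than $p^{1/3}$ indices. There are at most $1+40\varepsilon\nu p^{-1/3}\le p^{1/8}$ blocks. By (i) and (ii), all but $p^{1/4}$ indices satisfy $|e_i(A_r)|\le2\varepsilon$ for every $r\le s$.

For a pair of such indices, (A.9) and (A.10) give $d_i\in[\tau'-2\varepsilon,\tau'+10\varepsilon]$. The number of pairs on the way to $A_{s+1}$ is thus at most $5\varepsilon\nu+13\varepsilon\nu+p^{1/4}\le20\varepsilon\nu$. By induction this bound holds for the entire orbit, which must therefore stop. ■

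*Parts (a) and (d).* Every orbit enters $\mathcal A$, is settled one step later, and stops by Lemma 5. Every fixed set is settled with $\tau=t+O_P(1)$, uniformly. Two fixed sets can thus differ only at their exceptions and at indices with $d_i=t+O_P(1)$. By Lemma 4 there are $O_P(\sqrt p)$ of these.

*Part (b).* A settled set is specified by $\tau$ rounded to a multiple of $\varepsilon$, by its exceptions, and by its members in an interval containing $(1+o(1))\kappa\nu$ of the $d_i$. Hence there are at most $2^{(1+o(1))\kappa\nu}$ fixed sets.

Conversely, choose $\tau=t+O_P(1)$ so that $\#\{d_i<\tau\}+\frac12\#\{\tau\le d_i\le\tau+\kappa\}$ is within one of $m$. Consider the sets of size $m$ that contain every index with $d_i<\tau$ and none with $d_i>\tau+\kappa$. They contain $A^\circ$, so they belong to $\mathcal A$ and are settled. Their number is a nearly central binomial coefficient, equal to $2^{(1+o(1))\kappa\nu}$. By Lemma 5, at most $(n+1)^{40\varepsilon\nu}=2^{o(\sqrt p)}$ of them lead to any one fixed set. Since $\kappa\nu\sim c_\alpha\sqrt p$, (b) follows.

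*Part (c).* Put $y_a=\hat g(X_a)$ and $u_a=X_a/|X_a|$. For $a\notin I$, let $y_a^I$ be the same local median computed with the observations in $I$ deleted. Write $y_a^i$ when $I=\{i\}$. We need three facts.

First, deleting $I$ moves each median by at most $|I|$ ranks within $S(X_a)$. By Lemma 1(b), w.o.p. $|y_a^I-y_a|\le L/\sqrt p$ whenever $|I|=O(\log p)$. For one deletion, the movement is bounded by the two spacings adjacent to the median. The marginal densities are bounded below near zero. So, on the event of Lemma 1, these spacings are at most a constant times sums of boundedly many uniform spacings, which have second moment $O(p^{-2})$. The Cauchy–Schwarz inequality gives, for each $a$,
$$\max_{i\ne a}|\langle X_i,y_a-y_a^i\rangle|=O_P(1).\tag{A.11}$$

Second, $y_a^i$ is independent of $X_i$. By (A.3), at any given level, the numbers of $Q_i$ and of $Q_i-\langle X_i,y_a^i\rangle$ below that level differ by $O(\sqrt p)$ in expected absolute value. With (A.11), this shows that
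$$\text{the }m\text{th smallest of }Q_i-\langle X_i,y_a\rangle\text{ is }t+O_P(1).\tag{A.12}$$

Third, there is a constant $c_0>0$ such that w.o.p., for all $a\ne b$,
$$\langle y_a,u_a\rangle\ge c_0,\qquad|\langle y_a,u_b\rangle|+|\langle x^\circ,u_a\rangle|\le L/\sqrt p.\tag{A.13}$$
The second bound follows by deleting $X_b$ and from Lemma 1(c). For the first, Lemma 1(b) gives
$$y_a=\frac1{2m\varphi_0}\sum_{i\in S(X_a)}\operatorname{sign}X_i+O(Lp^{-1/4})$$
in norm. Given $X_a$, and for an independent normal $X$, the variables $\langle\operatorname{sign}X,u_a\rangle$ and $|X-X_a|^2$ are asymptotically jointly normal after standardization, by Lindeberg's theorem. Their limiting correlation is $-4\varphi_0/\sqrt6$. So the mean of the first variable, conditional on a ball about $X_a$ of probability $\alpha+o(1)$, has a positive limit. It is sub-Gaussian under this conditioning, and its average over the neighbors concentrates. This proves (A.13).

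Fix a large constant $\Gamma$. Call $a$ *regular* if both $O_P(1)$ terms in (A.11) and (A.12) are at most $\Gamma$ in absolute value. For regular $a$, w.o.p. $|\langle X_i,y_a\rangle|\le L$ for all $i\ne a$. Hence $S(y_a)\in\mathcal A$ by (A.5).

Let $s\in t+(\kappa/4)\mathbb Z$ satisfy $|s-t|\le\Gamma+\kappa$. Call $i\notin\{a,b\}$ a *witness* for $(a,b,s)$ if
$$|Q_i-s|\le\frac\kappa{16},\quad|\langle X_i,x^\circ\rangle|\le\frac\kappa{16},\quad\langle X_i,y_a^i\rangle\ge3\Gamma+2\kappa,\quad\langle X_i,y_b^i\rangle\le-3\Gamma-2\kappa.$$
We claim that, with probability tending to one, every triple with $a\ne b$ has at least $c_1\sqrt p$ witnesses, where $c_1=c_1(\Gamma)>0$.

W.o.p. the set $\Sigma$ of indices satisfying the first condition has size of order $\sqrt p$. Draw a uniform subset $I\subset\Sigma$ of size $k=\lceil C_1\log p\rceil$. The directions of the $X_i$, $i\in I$, are independent and uniform, and independent of $(x^\circ,y_a^I,y_b^I)$. Also $y_a^i-y_a^I$ does not depend on the direction of $X_i$, and w.o.p. it has norm at most $L/\sqrt p$. Replacing $y_a^i,y_b^i$ by $y_a^I,y_b^I$ therefore changes the inner products by $o(1)$, w.o.p.

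By (A.13), a large constant multiple $z$ of $u_a-u_b$ satisfies the last three witness conditions, after this replacement, with a fixed margin. The vectors $x^\circ,y_a^I,y_b^I$ are bounded, and the projection of $X_i$ on their span is asymptotically standard normal. So each $i\in I$ independently has probability at least some $c>0$ of projecting close enough to the projection of $z$. The constant $c$ does not depend on $C_1$. Hence $I$ contains no witness with probability at most $(1-c)^k$, plus a superpolynomially small term.

On the other hand, if fewer than $c|\Sigma|/4$ indices are witnesses, then $I$ misses them all with conditional probability at least $(1-c/2)^k$. For large $C_1$, having so few witnesses thus has probability $O(n^{-3})$. A union bound over the $O(n^2)$ triples proves the claim.

Suppose now that $|\tau(A)-t|\le\Gamma$ throughout $\mathcal A$. Take distinct regular $a,b$, and put $A=S(y_a)$ and $A'=S(y_b)$. Label them so that $\tau(A)\ge\tau(A')$, and choose $s$ within $\kappa/8$ of $\tau(A)+\kappa/2$.

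By regularity, every witness lies in $A\setminus A'$. It also has $|d_i-\tau(A)-\kappa/2|\le\kappa/4$. By (A.6) and (i), all but $2p^{1/8}$ witnesses lie in $T(A)\setminus T(A')$. These two settled sets differ in at least $c_1\sqrt p/2$ indices, while Lemma 5 allows each to change by only $40\varepsilon\nu=o(\sqrt p)$. Their limits are different.

Thus $G_n$ is at least the number of regular indices. As $\Gamma\to\infty$, the limiting expected proportion of irregular indices tends to zero, by (A.11) and (A.12). So does the limiting probability that some $|\tau(A)-t|$ exceeds $\Gamma$, by Lemma 4. Markov's inequality gives (c). ■

### PROOF OF COROLLARY 1

(a) Fixpoints assigned to the same $x^*$ are linked, by Theorem 1(c). Balls at distinct population fixpoints have a symmetric difference of positive probability. By the uniform law of large numbers for balls, the corresponding neighborhoods differ in at least $cn$ observations.

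(b) Write an observation from population $l$ as $X_i=\mu_l+Z_i$. Let $y=\mu_k+z$, where either $z=Z_a$ with $a\ne i$, or $|z|\le C_0$. With probability tending to one, uniformly,
$$|X_i-y|^2-|z|^2=p+|\mu_l-\mu_k|^2+O\big(\sqrt{p\log p}+|\mu_l-\mu_k|\sqrt{\log p}\big).$$
Each population has more than $m$ observations. By the separation assumption and Lemma 1(a), every orbit started at an observation therefore uses only neighbors from its own population.

Theorem 3 now applies to each population, with $\alpha/\pi_k$ in place of $\alpha$. By part (d), all fixpoints of one population are linked. Fixpoints of different populations have disjoint neighborhoods and are not linked. ■

## REFERENCES

[1] K. Fukunaga and L. D. Hostetler, The estimation of the gradient of a density function, with applications in pattern recognition, IEEE Trans Inform Theory 21 (1975), 32–40.

[2] Y. Cheng, Mean shift, mode seeking, and clustering, IEEE Trans Pattern Anal Mach Intell 17 (1995), 790–799.

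[3] X. Wang, W. Qiu, and R. Zamar, CLUES: A non-parametric clustering method based on local shrinking, Comput Stat Data Anal 52 (2007), 286–298.

[4] L. Shapira, S. Avidan, and A. Shamir, Mode-detection via median-shift, In Proceedings of the International Conference on Computer Vision, 2009.

[5] D. Peña, J. Viladomat, and R. Zamar, Nearest-neighbors medians clustering, Stat Anal Data Min 5 (2012), 349–362.

[6] S. Razakarivony and A. Barrau, Generalized mean shift with triangular kernel profile, arXiv:2001.02165, 2020.

[7] T. Duong, G. Beck, H. Azzag, and M. Lebbah, Nearest neighbour estimators of density derivatives, with application to mean shift clustering, Pattern Recognit Lett 80 (2016), 224–230.

[8] E. Arias-Castro, D. Mason, and B. Pelletier, On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm, J Mach Learn Res 17 (2016), 1487–1514.

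[9] E. Arias-Castro and W. Qiao, Clustering by hill-climbing: Consistency results, arXiv:2202.09023, 2022.

[10] M. Telgarsky and A. Vattani, Hartigan's method: k-means clustering without Voronoi, In Proceedings of AISTATS, 2010.

[11] R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, and T. Bendory, The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it, arXiv:2602.09936, 2026.

[12] D. Aldous, Probability Approximations via the Poisson Clumping Heuristic, New York, Springer, 1989.

[13] J. Kim and D. Pollard, Cube root asymptotics, Ann Stat 18 (1990), 191–219.

[14] R. R. Bahadur, A note on quantiles in large samples, Ann Math Stat 37 (1966), 577–580.

[15] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, On robust regression with high-dimensional predictors, Proc Natl Acad Sci USA 110 (2013), 14557–14562.

[16] R. N. Bhattacharya and R. Ranga Rao, Normal Approximation and Asymptotic Expansions, New York, John Wiley, 1976.

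[17] A. W. van der Vaart and J. A. Wellner, Weak Convergence and Empirical Processes, New York, Springer, 1996.

[18] R. Vershynin, High-Dimensional Probability, Cambridge, Cambridge University Press, 2018.
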